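# Cube-root iteration bounds for symmetric optimization from an infeasible start at moderate accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the iterations needed to reduce the primal residual, the dual residual and the duality gap of a symmetric optimization problem by a factor $\varepsilon\le 1/2$, starting from $x^0=s^0=\rho^0e$. As is usual for infeasible-interior-point methods, we assume that some optimal pair with zero gap has spectral norm at most a constant multiple of $\rho^0$. Let $r$ be the rank of the cone and $m$ the number of equality constraints. We give a predictor-corrector reweighting method that takes $\mathcal O((r/\varepsilon)^{1/3}\log^2(r/\varepsilon))$ iterations when $\varepsilon\ge r^{-1/2}$. A second method takes $\mathcal O((m^{1/3}\varepsilon^{-2/3}+\varepsilon^{-4})\log^3(rm/\varepsilon))$ iterations. Both are deterministic and apply to every symmetric cone. On dense data, an iteration costs the same order of work as a Nesterov-Todd step. At moderate accuracy these bounds improve on the square-root bounds of interior-point theory. No improvement on those bounds is claimed at high accuracy.

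**MSC:** 90C22; 90C25; 90C51

**Keywords:** symmetric optimization; infeasible start; predictor-corrector; reweighted least squares; iteration complexity

## 1 Introduction

This paper aims to lower the iteration complexity of symmetric optimization (SO) from an infeasible starting point. SO contains linear, second-order cone and semidefinite optimization, and Euclidean Jordan algebra (EJA) allows the three to be analyzed together. Its standard solvers are the primal-dual interior-point methods (IPMs) [1, 2].

Infeasible-IPMs for SO were analyzed by Rangarajan [3] and by Gu, Zangiabadi and Roos [4], among others. Yang and Zhang [5] combined the Mizuno-Todd-Ye scheme [6] with arc-search. They start at $x^0=s^0=\rho^0e$ and assume that an optimal pair has spectral norm at most $\Psi\rho^0$, with $\Psi$ a constant. Their Theorem 4.14 reduces both residuals and the gap by a factor $\varepsilon$ in $\mathcal O(r\log\varepsilon^{-1})$ iterations.

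Better bounds are known for other methods. Homogeneous formulations replace the factor $r$ by $\sqrt r$ [7, 8], and a square-root bound is reported for an arc-search method for linear optimization in [9]. Lee and Sidford [10] obtained the factor $\widetilde{\mathcal O}(\sqrt m)$ for linear optimization, where $\widetilde{\mathcal O}$ hides logarithms. Recently, Song and Zhang [11] extended this to semidefinite optimization.

Cube-root bounds, at the price of a power of $\varepsilon^{-1}$, originate in the width reduction of Christiano et al. [12]. For $\ell_\infty$ regression with $r$ rows, Ene and Vladu [13] use $\widetilde{\mathcal O}(r^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2})$ linear systems, and Carmon et al. [14] use $\widetilde{\mathcal O}(r^{1/3}\varepsilon^{-2/3})$. Jambulapati, Liu and Sidford [15] replace $r$ by the number of unknowns, and Manoj and Patel [16] treat maxima of Euclidean norms. These works do not cover semidefinite constraints.

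Under the hypothesis and the stopping criterion of [5], with $\Psi$ fixed, we prove the two bounds
$$
\mathcal O\Big(\min\Big\{\Big(\frac r\varepsilon\Big)^{1/3}\log^2\frac r\varepsilon,\ \sqrt r\log\frac r\varepsilon\Big\}\Big)
\quad\text{and}\quad
\mathcal O\Big(\Big(\frac{m^{1/3}}{\varepsilon^{2/3}}+\frac1{\varepsilon^4}\Big)\log^3\frac{rm}\varepsilon\Big)
$$
for every symmetric cone. The first is always $\mathcal O(\sqrt r\log\varepsilon^{-1})$. For any fixed $\kappa>0$, it is smaller by a power of $r$ when $\varepsilon\ge r^{-1/2+\kappa}$. Its square-root branch is classical and only serves to cover small $\varepsilon$. Up to logarithms, the second bound is smaller than $\sqrt m$ by a power of $m$ when $\varepsilon\ge m^{-1/8+\kappa}$. Our algorithms differ from that of [5]. They return an interior point, but it need not be near the central path.

Several tools are borrowed. Charging wide steps to a least-squares energy comes from [12, 13], and matrix multiplicative weights from [17, 18]. Log-determinant weight functions and their sum-of-squares gradients appear in [10, 11]. Our initial weight adapts [19]. The second algorithm combines reweighted least squares for the trace norm [20] with a contraction in the manner of Cohen and Peng [21].

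We add three ingredients. A one-dimensional search keeps noncommuting weights increasing. An extra term in the multiplicative update leaves slack wherever the weight is small, which yields the power $\varepsilon^{-1/3}$. Finally, a variance inequality for the quadratic representation handles the primal problem in terms of $m$.

Section 2 collects facts on EJA. Section 3 reduces SO to a spectral-norm problem and states the algorithms. Section 4 proves the bounds, and Section 5 concludes.

## 2 Euclidean Jordan algebra

The basic facts below can be found in [22]. An EJA has a product $\circ$, an identity $e$, the inner product $\langle a,h\rangle=\operatorname{tr}(a\circ h)$ and a self-dual cone of squares. We write $\preceq$ and $\prec$ for the orders defined by this cone and its interior.

Every element has a spectral decomposition $a=\sum_i\lambda_i\pi_i$, where the $\pi_i$ are primitive idempotents, each of trace one. Functions of $a$ act on the eigenvalues. We use the norms
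$$
\|a\|_1=\sum_i|\lambda_i|,\qquad \|a\|_F=\sqrt{\langle a,a\rangle},\qquad \|a\|_2=\max_i|\lambda_i|.
$$
The first and the last are dual to each other.

Put $L_ah=a\circ h$, $Q_{a,h}=L_aL_h+L_hL_a-L_{a\circ h}$ and $Q_a=Q_{a,a}$. Each $Q_a$ is self-adjoint and preserves the order. For $u\succ0$, the operators $L_u$ and $Q_u$ are positive definite, and $Q_u^{-1}=Q_{u^{-1}}$.

**Proposition 2.1** (Shirshov-Cohn; see [23, Theorem 7.2.5]) *The subalgebra generated by $e$ and two further elements is isomorphic to a unital Jordan algebra of block-diagonal Hermitian matrices. The isomorphism can be chosen so that $\operatorname{tr}$ becomes a positive linear combination of the block traces.*

For the last assertion, represent each simple ideal in its own block. An associative inner product on a simple EJA is unique up to a factor [22, Proposition III.4.1].

**Lemma 2.2** *Let $u\succ0$.*

(a) *If $0\prec a\preceq u$, then $u^{-1}\preceq a^{-1}$, $\log a\preceq\log u$, and $a^t\preceq u^t$ for $0\le t\le1$.*

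(b) *If $u\succeq\eta e$ with $\eta>0$, then $(Q_{u^{-1/2}}h)^2\preceq\eta^{-1}Q_{u^{-1/2}}(h^2)$.*

(c) *$\langle h,Q_ah\rangle=\langle a,Q_ha\rangle\le\langle a^2,h^2\rangle$ and $\|a\circ h\|_1\le\|a\|_F\|h\|_F$.*

(d) *$\langle\exp\xi,e+h\rangle\le\operatorname{tr}\exp(\xi+h)\le\langle\exp\xi,\exp h\rangle$. If $h\preceq e$, the last term is at most $\langle\exp\xi,e+h+h^2\rangle$.*

*Proof* Each assertion involves two elements, so Proposition 2.1 reduces it to Hermitian matrices. There, (a) is operator monotonicity, (b) follows from $hu^{-1}h\preceq h^2/\eta$, and (c) follows from the Cauchy-Schwarz inequality. Part (d) consists of the convexity of $\operatorname{tr}\exp$, the Golden-Thompson inequality (see also [24]), and $\exp t\le1+t+t^2$ for $t\le1$. □

## 3 Preliminary discussions and algorithms

### 3.1 SO problem and a spectral-norm problem

Let $\mathcal J$ be an EJA of dimension $n$ and rank $r$, with cone $\mathcal K$. Let $A:\mathcal J\to\mathbb R^m$ be linear and surjective, with $m\ge1$. We consider
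$$
\min\{\langle c,x\rangle:Ax=b,\ x\in\mathcal K\},\qquad
\max\{\langle b,y\rangle:A^*y+s=c,\ s\in\mathcal K\}.
$$
Write $r_p=Ax-b$, $r_d=A^*y+s-c$ and $\mu=\langle x,s\rangle/r$. The starting point is $x^0=s^0=\rho^0e$ with $\rho^0>0$, and $y^0$ is arbitrary.

**Assumption A** For some $\Psi\ge1$ there is a feasible $(x^*,y^*,s^*)$ with $\langle x^*,s^*\rangle=0$ and $\max\{\|x^*\|_2,\|s^*\|_2\}\le\Psi\rho^0$.

This follows from the assumptions of [5]. Given $0<\varepsilon\le1/2$, we seek the conclusion of [5, Theorem 4.14], namely
$$
x,s\in\operatorname{int}\mathcal K,\qquad \|r_p\|\le\varepsilon\|r_p^0\|,\qquad \|r_d\|\le\varepsilon\|r_d^0\|,\qquad \mu\le\varepsilon\mu^0. \tag{1}
$$
Put $\rho=\Psi\rho^0$ and $\Gamma=r\rho^2$, and write $\hat a=2a/\rho-e$ for $a\in\mathcal J$.

**Lemma 3.1** *Let $\delta=\varepsilon/(6\Psi^2)$ and $\phi=\delta\Psi$. Suppose that*
$$
Ax=b,\qquad A^*y+s=c,\qquad \|\hat x\|_2,\|\hat s\|_2\le1+\delta,\qquad \langle x,s\rangle\le3\delta\Gamma .
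$$
*Then $(x',y',s')=(1-\phi)(x,y,s)+\phi(x^0,y^0,s^0)$ satisfies (1).*

*Proof* The new residuals are $\phi r_p^0$ and $\phi r_d^0$, and $\phi\le\varepsilon$. The eigenvalues of $x$ and $s$ lie in $[-\delta\rho/2,\rho+\delta\rho/2]$. Hence $x'=(1-\phi)x+\delta\rho e\succ0$, and likewise $s'\succ0$. Finally,
$$
\langle x',s'\rangle\le3\delta\Gamma+\delta(2+\delta)\Gamma+\delta^2\Gamma\le6\delta\Gamma=\varepsilon r\mu^0 .\qquad\square
$$

This leads to the following problem.

**Problem S** Let $\mathcal V$ be an EJA of rank $\nu\ge2$, and let $0<\delta\le1/2$. An affine subspace $\mathcal A\subseteq\mathcal V$ with direction space $\mathcal L$ is given. It contains an unknown point $v^*$ with $\|v^*\|_2\le1$. Find $v\in\mathcal A$ with $\|v\|_2\le1+\delta$.

Let $\bar x$ and $\bar s$ be the points of least Frobenius norm in $\mathcal X=\{x:Ax=b\}$ and $\mathcal S=c+\operatorname{range}A^*$. Since $\bar x\in\operatorname{range}A^*$ and $\bar s\in\ker A$,
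$$
\langle x,s\rangle=\langle\bar s,x\rangle+\langle\bar x,s\rangle\qquad(x\in\mathcal X,\ s\in\mathcal S). \tag{2}
$$
Thus $t^*:=\langle\bar x,s^*\rangle=-\langle\bar s,x^*\rangle$, and $|t^*|\le\|x^*\|_F\|s^*\|_F\le\Gamma$. For $|t|\le\Gamma$, define
$$
\begin{aligned}
\mathcal A_{PD}&=\{(\hat x,\hat s):x\in\mathcal X,\ s\in\mathcal S,\ \langle\bar s,x\rangle+\langle\bar x,s\rangle=0\}\subseteq\mathcal J\times\mathcal J,\\
\mathcal A_D(t)&=\{(\hat s,\ 1+(\langle\bar x,s\rangle-t)/\Gamma):s\in\mathcal S\}\subseteq\mathcal J\times\mathbb R,\\
\mathcal A_P(t)&=\{(\hat x,\ 1+(\langle\bar s,x\rangle+t)/\Gamma):x\in\mathcal X\}\subseteq\mathcal J\times\math'R .
\end{aligned}
$$
The optimal pair shows that $\mathcal A_{PD}$ is an instance of Problem S. The same holds for $\mathcal A_D(t)$ when $t\ge t^*$, and for $\mathcal A_P(t)$ when $t\le t^*$. In $\mathcal J\times\mathbb R$, the space $\mathcal A_D(t)$ has dimension $m$ and $\mathcal A_P(t)$ has codimension $m+1$.

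### 3.2 Foundation of the predictor-corrector algorithm

For $w\succeq0$, put $\langle a,h\rangle_{(w)}=\langle w,a\circ h\rangle$, with seminorm $\|\cdot\|_{(w)}$. For $w\succ0$, define
$$
v(w)=\arg\min_{v\in\mathcal A}\|v\|_{(w)}^2,\qquad E(w)=\|v(w)\|_{(w)}^2.
$$
Comparison with $v^*$ gives $E(w)\le\operatorname{tr}w$.

We use one of two concave functions $B$, with gradient $\sigma$ and degree $d$.

- **Case R.** Here $d=\nu$, $B(w)=\log\det w$ and $\sigma(w)=w^{-1}$.
- **Case D.** Here $d=\dim\mathcal L\ge1$ and $B(w)=\log\det H(w)$, where $H(w)_{ij}=\langle h_i,h_j\rangle_{(w)}$ for a basis $h_1,\dots,h_d$ of $\mathcal L$. The gradient is $\sigma(w)=\sum_{i,j}(H(w)^{-1})_{ij}\,h_i\circ h_j$.

In both cases $B(tw)=B(w)+d\log t$. Hence $\sigma(tw)=\sigma(w)/t$ and $\langle w,\sigma(w)\rangle=d$.

**Lemma 3.2** *In both cases the following statements hold.*

(a) *If $0\prec w\preceq w'$, then $0\preceq\sigma(w')\preceq\sigma(w)$.*

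(b) *If $h\in\mathcal L$, then $h^2\preceq\|h\|_{(w)}^2\sigma(w)$.*

(c) *With $\mathcal O(\log\nu)$ evaluations of $\sigma$, one can find $w^0\succeq e/\nu$ such that $\sigma(w^0)\preceq e$ and $\operatorname{tr}w^0\le3d\lceil\log_2\nu\rceil$.*

*Proof* In Case R, part (a) is Lemma 2.2(a). Part (b) holds because $Q_{w^{1/2}}(h^2)\succeq0$ has trace $\|h\|_{(w)}^2$. For (c), take $w^0=e$.

In Case D, the map $G\mapsto\sum G_{ij}h_i\circ h_j$ preserves order, and $H$ is increasing in $w$. This gives (a). Applying the same map to $\gamma\gamma^T\preceq(\gamma^TH\gamma)H^{-1}$, for $\gamma\in\mathbb R^d$, gives (b).

For (c), set $\xi_0=0$ and
$$
p_k=\frac{\exp\xi_{k-1}}{\operatorname{tr}\exp\xi_{k-1}},\qquad
w_k=d\sum_{j=1}^kp_j,\qquad
\xi_k=\xi_{k-1}+\log(e+\sigma(w_k)).
$$
Since $dp_k\preceq w_k$, we have $\langle p_k,\sigma(w_k)\rangle\le1$. Lemma 2.2(d) then gives $\operatorname{tr}\exp\xi_k\le2^k\nu$. For $k=\lceil\log_2\nu\rceil$, part (a) and Lemma 2.2(a) yield
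$$
k\log(e+\sigma(w_k))\preceq\xi_k\preceq(k\log4)e .
$$
Thus $\sigma(w_k)\preceq3e$. As $p_1=e/\nu$, we may take $w^0=3w_k$. □

The only operation that changes the weight is a *line search*. It takes $w\succ0$, a level $\eta\in(\delta,1]$ and a nonzero direction $p\succeq0$. After normalizing $p$ to trace one, put
$$
\psi(\alpha)=\big\langle p,\ v(w+\alpha p)^2+6\sigma(w+\alpha p)\big\rangle .
$$
The line search returns $w^+=w+\alpha p$, where $\alpha=(1+\eta/20)^j$ and $j\ge0$ is the least integer for which
$$
\psi(\alpha)\le1+\eta/4. \tag{3}
$$

### 3.3 Foundation of the algorithm for small codimension

Now let $d\ge1$ be the dimension of $\mathcal M=\mathcal L^\perp$, and let $a_1,\dots,a_d$ be an orthonormal basis of $\mathcal M$. For $u\succ0$, put
$$
|f|_u^2=\langle f,Q_u^{-1}f\rangle=\langle u^{-1},Q_fu^{-1}\rangle,\qquad
M(u)_{ij}=\langle a_i,Q_u^{-1}a_j\rangle .
$$
Set $\Lambda=(d\nu/\delta)^{20}$ and $\tau=1/\log_2\Lambda$. For $f\in\mathcal M$ and $p\succ0$, define
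$$
\begin{aligned}
F(u;f,p)&=\operatorname{tr}u^2+|f|_u^2+|p|_u^2+\tau^{-1}\operatorname{Tr}M(u)^\tau,\\
N(f,p)&=\min_{u\succ0}F(u;f,p),\\
R(u)&=Q_fu^{-1}+Q_pu^{-1}+\sum_{i,j}(M(u)^{\tau-1})_{ij}\,Q_{a_i,a_j}u^{-1},
\end{aligned}
$$
where $\operatorname{Tr}$ is the trace of a $d\times d$ matrix.

If $G$ is positive semidefinite, then $\sum G_{ij}Q_{a_i,a_j}$ is a sum of operators $Q_a$, so it preserves the order. In particular, all three terms of $R(u)$ lie in the cone, and $R(u)\succ0$.

The Thompson distance $d_T(u,u')$ is the least $t\ge0$ with $\exp(-t)u\preceq u'\preceq\exp(t)u$. To compute the *scaling point* of $(f,p)$, we iterate $u\leftarrow R(u)^{1/3}$ from $u=e$. We stop when two consecutive iterates are within distance $\tau/(6\Lambda)$, and take the later one.

Finally, put $\beta(f)=(1-\delta)\langle f,v\rangle$ for $f\in\mathcal M$. This value is the same for every $v\in\mathcal A$.

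### 3.4 Framework of the algorithms

**Algorithm 1** Choose Case R or Case D. Set $w=w^0$ and $\eta=1$.

- **Step 1** Set $u=\eta e+\sigma(w)$, $S=Q_{u^{-1/2}}$, $\xi^+=\xi^-=0$, and
$$
\theta=\min\{\eta/8,(\eta/d)^{1/3}\},\qquad T=\lceil8\theta^{-1}\log(2\nu)\rceil .
$$
- **Step 2** (Predictor) Update $w$ by a line search along $S(\exp\xi^++\exp\xi^-)$. Compute
$$
g^\pm(w)=S\big(\pm v(w)-e+2\sigma(w)\big).
$$
If $\theta g^\pm(w)\preceq e$ for both signs, accept $v(w)$, add $\theta g^\pm(w)$ to $\xi^\pm$, and go to Step 4.
- **Step 3** (Corrector) Choose a sign and a primitive idempotent $\pi$ with $\langle\pi,g^\pm(w)\rangle>1/\theta$. Update $w$ by a line search along $S\pi$, and go to Step 2.
- **Step 4** If fewer than $T$ points have been accepted at this level, go to Step 2. Otherwise let $\bar v$ be their mean. Set $z=\bar v$ if $\eta=1$, and $z\leftarrow(z+3\bar v)/4$ if $\eta<1$.
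- **Step 5** If $\eta/2\le\delta$, return $z$. Otherwise halve $\eta$ and go to Step 1.

**Algorithm 2** Set $f=\xi=0$ and
$$
\omega=\max\{(d\delta)^{1/3},\delta^{-3}\},\qquad \alpha=2\omega^2/\delta^2,\qquad T=\lceil2\omega\delta^{-1}\log(2\nu)\rceil .
$$

- **Step 1** Set $q=\cosh\xi/\operatorname{tr}\cosh\xi$ and $p=\alpha q+e/\nu$. Compute the scaling point $u$ of $(f,p)$.
- **Step 2** Let $f^+$ minimize $|f'|_u^2-2\beta(f')$ over $f'\in\mathcal M$. Put $v=Q_u^{-1}f^+$ and $h=Q_u^{-1}(f^+-f)$.
- **Step 3** If $|f^+-f|_u\le\omega$, accept $v$ and add $h/(2\omega)$ to $\xi$. In either case set $f=f^+$.
- **Step 4** If $T$ points have been accepted, return their mean divided by $1-\delta$. Otherwise go to Step 1.

**Remark 1** We work in exact arithmetic. Every evaluation of $v(w)$ and $\sigma(w)$ counts as an iteration, including those inside a line search. So does every evaluation of $R(u)$ and every computation of $f^+$.

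On the spaces of Section 3.1, an iteration needs:

- $\mathcal O(1)$ Cholesky or spectral factorizations of order at most $m+1$;
- $\mathcal O(1)$ spectral decompositions in $\mathcal J$;
- $\mathcal O(m)$ applications of operators $L_a$, $Q_a$ or their inverses;
- $\mathcal O(m^2n)$ further arithmetic operations.

This is the order of work of a Nesterov-Todd step on dense data. For example, on $\mathcal A_{PD}$ with $w=(w_1,w_2)$, one factors $AL_{w_1}^{-1}A^*$ and $AL_{w_2}A^*$, and then solves a scalar equation for the multiplier of the gap constraint.

**Remark 2** The constant $\Psi$ need not be known. One can try the values $1,2,4,\dots$, abandon any attempt that breaks down or exceeds its iteration bound, and test (1). At most $2+\log_2\Psi$ attempts are made.

## 4 Complexity analysis

For either algorithm we write $\ell=\log(d\nu/\delta)$, so $\ell>1$. All implied constants in this section are absolute.

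### 4.1 Technical results

The potential for Algorithm 1 is
$$
\Pi(w)=(1+\delta/8)\operatorname{tr}w-E(w)-6B(w).
$$

**Lemma 4.1** *The line search is well defined and needs $\mathcal O(\log(j+2))$ iterations. Its output satisfies*
$$
\Pi(w^+)\le\Pi(w)+2-\|v(w)-v(w^+)\|_{(w)}^2 . \tag{4}
$$

*Proof* We have
$$
\alpha\psi(\alpha)\le E(w+\alpha p)+6d\le\operatorname{tr}w+\alpha+6d,
$$
so (3) holds for all large $\alpha$.

Let $t\ge1$, $v=v(w+\alpha p)$ and $v'=v(w+t\alpha p)$. Subtracting their optimality conditions in the direction $v-v'$ gives
$$
\|v-v'\|_{(w)}^2+\alpha\langle v-tv',v-v'\rangle_{(p)}=0 .
$$
The Cauchy-Schwarz inequality then gives $(\|v\|_{(p)}-\|v'\|_{(p)})(\|v\|_{(p)}-t\|v'\|_{(p)})\le0$. Hence $\|v'\|_{(p)}\le\|v\|_{(p)}\le t\|v'\|_{(p)}$. Since also $w+\alpha p\preceq w+t\alpha p\preceq t(w+\alpha p)$, Lemma 3.2(a) yields
$$
t^{-2}\psi(\alpha)\le\psi(t\alpha)\le\psi(\alpha). \tag{5}
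$$
Thus $j$ can be found by doubling and bisection.

Put $h=v(w)-v(w^+)$. By orthogonality and by the concavity of $B$,
$$
E(w^+)-E(w)=\|h\|_{(w)}^2+\alpha\langle p,v(w^+)^2\rangle,\qquad
B(w^+)-B(w)\ge\alpha\langle p,\sigma(w^+)\rangle .
$$
Therefore
$$
\Pi(w)-\Pi(w^+)\ge\|h\|_{(w)}^2+\alpha\big(\psi(\alpha)-1-\delta/8\big).
$$
If $j=0$, the last term is at least $-2$. If $j\ge1$, it is nonnegative, because the minimality of $j$ and (5) give
$$
\psi(\alpha)\ge\frac{1+\eta/4}{(1+\eta/20)^2}\ge1+\frac\eta8 .\qquad\square
$$

The next three lemmas serve Algorithm 2. The first contains the variance inequality.

**Lemma 4.2** *Let $u\succ0$, $f\in\mathcal V$ and $h=Q_u^{-1}f$. Suppose that $Q_fu^{-1}\preceq\gamma^2u^3$ with $\gamma\ge0$. Then $\|h\|_2\le\gamma$. If, in addition, $0\prec q\preceq t^2u^2$ with $t>0$ and $\operatorname{tr}q=1$, then*
$$
\langle q,h^2\rangle\le\gamma t\,|f|_u .
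$$

*Proof* Consider the orthogonal projection onto the subalgebra generated by $e,u,f$. It fixes $e$ and preserves the trace. It also preserves the order, because the cone of the subalgebra is self-dual. We may therefore replace $q$ by its projection. By Proposition 2.1, we may then compute with Hermitian matrices and a weighted trace.

The hypothesis reads $huh\preceq\gamma^2u$. Thus $u^{1/2}hu^{-1/2}$ has operator norm at most $\gamma$. This matrix is similar to $h$, so $\|h\|_2\le\gamma$. Its adjoint has the same norm, so $hu^{-1}h\preceq\gamma^2u^{-1}$.

Lemma 2.2(a) gives $q^{1/2}\preceq tu$ and $u^{-1}\preceq tq^{-1/2}$. Consequently,
$$
\begin{aligned}
\operatorname{tr}(qh^2)&=\operatorname{tr}\big(q^{1/4}hu^{1/2}\cdot u^{-1/2}hq^{3/4}\big)\\
&\le\big[\operatorname{tr}(q^{1/2}huh)\,\operatorname{tr}(q^{3/2}hu^{-1}h)\big]^{1/2}\\
&\le\big[t\operatorname{tr}(uhuh)\cdot\gamma^2t\operatorname{tr}q\big]^{1/2}=\gamma t\,|f|_u .\qquad\square
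\end{aligned}
$$

**Lemma 4.3** *If $\|h\|_2\le1$, then*
$$
\|\exp(\xi+h)-\exp\xi\|_1\le3\big(\operatorname{tr}\exp\xi\big)^{1/2}\langle\exp\xi,h^2\rangle^{1/2}.
$$

*Proof* Put $a=\exp((\xi+h)/2)$ and $a'=\exp(\xi/2)$. Lemma 2.2(d) gives
$$
\langle a,a'\rangle\ge\operatorname{tr}\exp(\xi+h/2)\ge\langle\exp\xi,e+h/2\rangle,\qquad
\|a\|_F^2\le\langle\exp\xi,e+h+h^2\rangle .
$$
Hence $\|a-a'\|_F^2\le\langle\exp\xi,h^2\rangle\le\|a'\|_F^2$, and so $\|a+a'\|_F\le3\|a'\|_F$. Now apply Lemma 2.2(c) to $(a-a')\circ(a+a')$. □

**Lemma 4.4** *Let $f\in\mathcal M$ and $p,p'\succ0$.*

(a) *We have $N(f,p)\ge2\|f\|_1$ and $N(f,p')\le N(f,p)+2\|p'-p\|_1$.*

(b) *If $N(f,p)\le\Lambda/2$ and $e/\nu\preceq p\preceq\Lambda e$, then the scaling point $u$ is found in $\mathcal O(\ell^2)$ iterations. It satisfies*
$$
R(u)\preceq(1+\Lambda^{-1})u^3,\qquad F(u;f,p)\le N(f,p)+\tfrac12, \tag{6}
$$
$$
Q_ku^{-1}\preceq4|k|_u^2\,u^3\qquad\text{for all }k\in\mathcal M. \tag{7}
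$$

*Proof* Since $F\ge\operatorname{tr}u^2+\lambda_{\min}(p)^2\operatorname{tr}u^{-2}$, a minimizer $u_*$ exists. The gradient of $F$ with respect to $u^{-1}$ is $2(R(u)-u^3)$. Hence $u_*=R(u_*)^{1/3}$.

(a) For $\|v\|_2\le1$, Lemma 2.2(c) gives
$$
2\langle f,v\rangle\le|f|_u^2+\langle v,Q_uv\rangle\le|f|_u^2+\operatorname{tr}u^2 .
$$
This proves the first inequality.

For the second, put $p_t=p+t(p'-p)$, with a corresponding minimizer $u_t$. The function $t\mapsto N(f,p_t)$ is continuous on $[0,1]$, because $0\preceq a\preceq\gamma a'$ implies $|a|_u\le\gamma|a'|_u$ for every $u$. Keeping $u_t$ fixed shows that its upper right derivative is at most $2\langle Q_{u_t}^{-1}p_t,p'-p\rangle$. Since $Q_{p_t}u_t^{-1}\preceq u_t^3$, Lemma 4.2 bounds this by $2\|p'-p\|_1$. The second inequality follows.

(b) Suppose that $d_T(u,u')\le t$. Then $d_T(u^{-1},u'^{-1})\le t$, and $d_T(M(u),M(u'))\le2t$. By operator monotonicity, the powers $M^{\tau-1}$ are within distance $2(1-\tau)t$. Therefore $d_T(R(u),R(u'))\le(3-2\tau)t$. By Lemma 2.2(a), the map $u\mapsto R(u)^{1/3}$ is a contraction with ratio $1-2\tau/3$.

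The eigenvalues of $R(e)=f^2+p^2+\sum_ia_i^2$ lie in $[\nu^{-2},3\Lambda^2]$. The first step therefore has length $\mathcal O(\ell)$, and the stopping test is met after $\mathcal O(\ell^2)$ steps. At that point
$$
d_T(R(u),u^3)\le\frac1{2\Lambda},\qquad d_T(u,u_*)\le\frac1{4\Lambda}.
$$
Over a distance $t$, each term of $F$ changes by a factor of at most $\exp(2t)$. Since $\exp(1/(2\Lambda))\le1+1/\Lambda$, this proves (6).

In particular, $\operatorname{tr}u^2\le\Lambda$. Hence $M(u)\succeq I/\Lambda$ and $M(u)^{\tau-1}\succeq M(u)^{-1}/2$. For $k=\sum\gamma_ia_i$, it follows that
$$
\gamma\gamma^T\preceq|k|_u^2M(u)^{-1}\preceq2|k|_u^2M(u)^{\tau-1}.
$$
Thus $Q_ku^{-1}\preceq2|k|_u^2R(u)$, and (6) gives (7). □

### 4.2 The number of predictor and corrector steps

**Proposition 4.5** *In either case, Algorithm 1 solves Problem S in*
$$
\mathcal O\big(((d/\delta)^{1/3}+\delta^{-1})\,\ell^2\big)
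$$
*iterations.*

*Proof* Fix a level $\eta$. The weights only increase, so $0\preceq S\sigma(w)\preceq e$ throughout this level.

Write $v=v(w)$, $\sigma=\sigma(w)$ and $a=\pm v-e$. Then $a=\frac12(v^2-e)-\frac12a^2$. By Lemma 2.2(b),
$$
(g^\pm)^2\preceq2(Sa)^2+8(S\sigma)^2\preceq\frac2\eta S(a^2)+8S\sigma .
$$
Since $\theta\le\eta/8\le1/8$, we obtain
$$
g^\pm+\theta(g^\pm)^2\preceq\tfrac12S(v^2-e+6\sigma). \tag{8}
$$
If $q\succeq0$ has trace one, then $\eta\operatorname{tr}(Sq)\le\langle Sq,u\rangle=1$. After a line search along $Sq$, condition (3) therefore gives
$$
\langle q,S(v^2-e+6\sigma)\rangle\le\tfrac14 . \tag{9}
$$

*Accuracy.* Let $Z=\operatorname{tr}\exp\xi^++\operatorname{tr}\exp\xi^-$. Apply (9) with $q=(\exp\xi^++\exp\xi^-)/Z$. Together with (8) and Lemma 2.2(d), it shows that an accepted predictor multiplies $Z$ by at most $1+\theta/8$. After $T$ acceptances,
$$
\lambda_{\max}(\xi^\pm)\le\log(2\nu)+T\theta/8\le T\theta/4 .
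$$
Let $\sigma_0$ and $\sigma_1$ be the values of $\sigma(w)$ at the beginning and the end of the level. Applying $S^{-1}$ to $\xi^\pm/(T\theta)\preceq e/4$ and using Lemma 3.2(a), we find
$$
\pm\bar v+2\sigma_1\preceq e+\tfrac14(\eta e+\sigma_0). \tag{10}
$$
We claim that each level ends with
$$
\pm z+\sigma_1\preceq(1+\eta/2)e. \tag{11}
$$
For $\eta=1$, this follows from (10) and $\sigma_0\preceq e$. At a later level, the old point satisfies $\pm z+\sigma_0\preceq(1+\eta)e$. By (10), the new point satisfies
$$
\pm z+\tfrac32\sigma_1\preceq\big(1+\tfrac7{16}\eta\big)e-\tfrac1{16}\sigma_0 .
$$
This proves (11). The output is a convex combination of points of $\mathcal A$, so it solves Problem S.

*Progress of a corrector.* Suppose that a corrector changes $w$ to $w^+$, and put $h=v(w)-v(w^+)\in\mathcal L$. By (8) and (9), $\langle\pi,g^\pm(w^+)\rangle\le1/8$. For the chosen sign,
$$
\pm\langle\pi,Sh\rangle\ge\frac1\theta-\frac18-2\ge\frac1{2\theta}.
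$$
On the other hand, Lemmas 2.2(b) and 3.2(b) give
$$
(Sh)^2\preceq\eta^{-1}S(h^2)\preceq\eta^{-1}\|h\|_{(w)}^2\,e .
$$
Thus $\|h\|_{(w)}^2\ge\eta/(4\theta^2)\ge16$. By (4), a rejected predictor and its corrector together lower $\Pi$ by at least
$$
\frac\eta{4\theta^2}-4\ge\frac\eta{8\theta^2}\ge\Delta:=\max\{8,\ \delta^{1/3}d^{2/3}/8\}.
$$

*Counting.* Summing $T$ over the levels bounds the number of accepted predictors by
$$
n_a=\mathcal O\big(((d/\delta)^{1/3}+\delta^{-1})\ell\big).
$$
Since $w\preceq\nu(\operatorname{tr}w)w^0$ and $B$ is increasing, we have $B(w)\le B(w^0)+d\log(\nu\operatorname{tr}w)$. Also $E(w)\le\operatorname{tr}w$, and $6d\log t\le\delta t/16+6d\log(96d/\delta)$ for $t>0$. With Lemma 3.2(c), these inequalities give
$$
\Pi(w^0)-\Pi(w)\le\mathcal O(d\ell)-\frac\delta{16}\operatorname{tr}w .
$$
After any line search, the number $n_c$ of completed correctors therefore satisfies
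$$
n_c\Delta+\frac\delta{16}\operatorname{tr}w\le\mathcal O(d\ell)+2n_a+2 .
$$
Hence $n_c=\mathcal O((d/\delta)^{1/3}\ell+n_a)$ and $\log\operatorname{tr}w=\mathcal O(\ell)$. Every line search has $\alpha\le\operatorname{tr}w^+$, so $j=\mathcal O(\ell/\delta)$. By Lemma 4.1, it takes $\mathcal O(\ell)$ iterations. □

### 4.3 The bound for small codimension

**Proposition 4.6** *Let $\mathcal A$ be an instance of Problem S of codimension $d\ge1$. Algorithm 2 returns a point of $\mathcal A$ with spectral norm at most $1+10\delta$ in*
$$
\mathcal O\big((d^{1/3}\delta^{-2/3}+\delta^{-4})\,\ell^3\big)
$$
*iterations.*

*Proof* Put $\Omega(f,p)=N(f,p)-2\beta(f)$. Since $\beta(f)\le(1-\delta)\|f\|_1$, Lemma 4.4(a) gives
$$
\Omega\ge\delta N\ge0. \tag{12}
$$
Call one pass through Steps 1-4 a round. We first study a round that begins with $N(f,p)\le\Lambda/2$, and then show that every round does. The other hypothesis of Lemma 4.4(b) holds because $\alpha+1\le\Lambda$.

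*One round.* Put $k=f^+-f$. Step 2 minimizes a quadratic function exactly. Hence $v\in(1-\delta)\mathcal A$, and (6) gives
$$
\Omega(f^+,p)\le\Omega(f,p)+\tfrac12-|k|_u^2 . \tag{13}
$$
A rejected round thus lowers $\Omega$ by at least $\omega^2/2$.

By (6), Lemma 4.2 applies to both $f$ and $p$ with $\gamma^2=1+1/\Lambda$. It gives $\|Q_u^{-1}f\|_2\le1+\delta$ and $p\preceq2u^2$. Therefore
$$
\|v-h\|_2\le1+\delta,\qquad q\preceq(\delta/\omega)^2u^2 . \tag{14}
$$

Now suppose that the round is accepted, and put $g=h/(2\omega)$. By (7), Lemma 4.2 applies to $k$ with $\gamma=2\omega$ and $t=\delta/\omega$. It yields
$$
\|g\|_2\le1,\qquad \langle q,g^2\rangle\le\frac\delta{2\omega}. \tag{15}
$$
Let $Z=\operatorname{tr}\cosh\xi$ and $q'=(\sinh\xi)/Z$. Then $\pm q'\preceq q$ and $\|q'\|_1\le1$. By (14),
$$
|q'|_u^2\le\|q'\|_1\|Q_u^{-1}q'\|_2\le(\delta/\omega)^2,
\qquad
|\langle q',g\rangle|\le\frac{|q'|_u|k|_u}{2\omega}\le\frac\delta{2\omega}.
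$$
Lemma 2.2(d) now gives
$$
\operatorname{tr}\cosh(\xi+g)\le Z\big(1+\langle q',g\rangle+\langle q,g^2\rangle\big)\le Z(1+\delta/\omega). \tag{16}
$$

Apply Lemma 4.3 with both signs, and use (15) and the Cauchy-Schwarz inequality. This gives
$$
\|\cosh(\xi+g)-\cosh\xi\|_1\le3Z\sqrt{\delta/(2\omega)}.
$$
After normalization, $q$ changes by at most $6\sqrt{\delta/(2\omega)}\le5\delta^2$ in the norm $\|\cdot\|_1$. By (13) and Lemma 4.4(a), an accepted round raises $\Omega$ by at most $\frac12+10\alpha\delta^2\le21\omega^2$.

*Counting.* Initially $f=0$ and $p=(\alpha+1)e/\nu$. Evaluating $F$ at $u=p^{1/2}$ gives $\Omega\le2\alpha+2+2d\log_2\Lambda$. The parameters satisfy
$$
\alpha\le\omega^2T,\qquad d\le\omega^3/\delta,\qquad T\le3\omega\delta^{-1}\log_2\Lambda .
$$
As long as all earlier rounds began with $N\le\Lambda/2$, it follows that
$$
\Omega\le2\alpha+2+2d\log_2\Lambda+21\omega^2T\le74\,\omega^3\delta^{-1}\log_2\Lambda . \tag{17}
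$$
Put $X=d\nu/\delta\ge4$. Since $\omega^3\le d\delta^{-9}$, inequalities (12) and (17) give
$$
N\le1480X^{11}\log_2X\le X^{20}/2=\Lambda/2 .
$$
By induction, every round begins with $N\le\Lambda/2$.

The total decrease of $\Omega$ in rejected rounds is at most the right side of (17). There are therefore $\mathcal O(\omega\ell/\delta)$ rounds in all, and each takes $\mathcal O(\ell^2)$ iterations.

*Accuracy.* At termination, (16) gives $\|\xi\|_2\le\log(2\nu)+T\delta/\omega$. The mean of $h$ over the accepted rounds equals $2\omega\xi/T$, so its spectral norm is at most $3\delta$. By (14), the output has spectral norm at most $(1+4\delta)/(1-\delta)\le1+10\delta$. □

### 4.4 Iteration complexity for SO

For small $\delta$ we use a classical result [25, Theorem 2.4.1]. Suppose that a bounded convex domain $D$ has a self-concordant barrier with parameter $\vartheta$. Let $z^0\in D$ satisfy $z^0-\gamma(D-z^0)\subseteq D$ for some $\gamma>0$. Started at $z^0$, the barrier method minimizes a linear function to within $\epsilon$ times its range on $D$ in $\mathcal O(\sqrt\vartheta\log(\vartheta/(\gamma\epsilon)))$ Newton steps.

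**Lemma 4.7** *The barrier method solves Problem S in $\mathcal O(\sqrt\nu\log(\nu/\delta))$ Newton steps.*

*Proof* Minimize $t$ over $D=\{(v,t):v\in\mathcal A,\ \|v\|_2<t<3\sqrt\nu\}$. The infimum is at most one. The barrier
$$
-\log\det(te-v)-\log\det(te+v)-\log(3\sqrt\nu-t)
$$
has parameter $2\nu+1$. Since $\|v(e)\|_2\le\|v^*\|_F\le\sqrt\nu$, the point $z^0=(v(e),2\sqrt\nu)$ admits $\gamma=1/6$. Take $\epsilon=\delta/(3\sqrt\nu)$. □

The Hessian of this barrier in $v$ is diagonal in the Peirce decomposition of $v$. On $\mathcal A_{PD}$, a Newton step therefore costs the same order of work as an iteration in Remark 1.

**Theorem 4.8** *Suppose that Assumption A holds. Let $0<\varepsilon\le1/2$ and $\delta=\varepsilon/(6\Psi^2)$. A point satisfying*
$$
x,s\in\operatorname{int}\mathcal K,\qquad \|r_p\|\le\varepsilon\|r_p^0\|,\qquad \|r_d\|\le\varepsilon\|r_d^0\|,\qquad \mu\le\varepsilon\mu^0
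$$
*can be computed deterministically within either of the following numbers of iterations:*

(i) $\displaystyle \mathcal O\Big(\min\Big\{\Big(\frac r\delta\Big)^{1/3}\log^2\frac r\delta,\ \sqrt r\log\frac r\delta\Big\}\Big)$;

(ii) $\displaystyle \mathcal O\Big(\big(m^{1/3}\delta^{-2/3}+\delta^{-4}\big)\log^3\frac{rm}\delta\Big)$.

*Proof* (i) Solve Problem S on $\mathcal A_{PD}$, where $\nu=2r$. If the first expression in the minimum is the smaller one, then $\delta\ge r^{-1/2}$, and so $\delta^{-1}\le(r/\delta)^{1/3}$. In that case use Proposition 4.5 in Case R. Otherwise use Lemma 4.7. By (2), the resulting pair has $\langle x,s\rangle=0$, and Lemma 3.1 applies.

(ii) We maintain numbers $t_-<t_+$ in $[-\Gamma,\Gamma]$ with $t_-\le t^*$. We also keep a point of $\mathcal A_D(t_+)$ with spectral norm at most $1+\delta$. Initially $t_\pm=\pm\Gamma$, and Algorithm 1 in Case D supplies this point.

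At the midpoint $t$, run the same algorithm on $\mathcal A_D(t)$, and stop it if it exceeds the bound of Proposition 4.5. If it returns a point of norm at most $1+\delta$, set $t_+=t$. Otherwise $t<t^*$, and we set $t_-=t$. After $\lceil\log_2(2/\delta)\rceil$ such runs, $t_+-t_-\le\delta\Gamma$.

Since $t_-\le t^*$, the space $\mathcal A_P(t_-)$ is an instance of Problem S. Apply Algorithm 2 to it with $\delta/10$ in place of $\delta$. We now have $x\in\mathcal X$ and $s\in\mathcal S$ with $\|\hat x\|_2,\|\hat s\|_2\le1+\delta$. The scalar coordinates of the two points, together with (2), give
$$
\langle x,s\rangle\le(-t_-+\delta\Gamma)+(t_++\delta\Gamma)\le3\delta\Gamma .
$$
Lemma 3.1 applies again. Propositions 4.5 and 4.6, with $\nu=r+1$ and $d\le m+1$, bound the total number of iterations by (ii). □

Let $\Psi$ be fixed. If $\varepsilon\ge r^{-1/4}$, the first branch of (i) is $\mathcal O(r^{5/12}\log^2(2r))$. If $\varepsilon<r^{-1/4}$, the second branch is $\mathcal O(\sqrt r\log\varepsilon^{-1})$. Bound (i) therefore improves the order of [5, Theorem 4.14] by at least a factor $\sqrt r$ at every accuracy.

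## 5 Conclusion

For fixed $\Psi$ and fixed accuracy, the stopping criterion of [5] can be met over any symmetric cone in $\widetilde{\mathcal O}(\min\{r,m\}^{1/3})$ iterations. In terms of the rank, the bound $\widetilde{\mathcal O}((r/\varepsilon)^{1/3})$ stays below the square-root bound until $\varepsilon$ reaches about $r^{-1/2}$. Beyond that point we obtain only the classical square-root estimate. We do not know whether the bound in terms of $m$ can be lowered to $\widetilde{\mathcal O}((m/\varepsilon)^{1/3})$. For $\varepsilon\ge m^{-1/2}$, Proposition 4.5 already achieves this for the dual part of the computation.
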